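# A Sharp Factor-e Limit for Positive Definite Fixed Points of Context-Dependent Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The context-dependent kernel (CDK) of Sahbi, Audibert and Keriven raises the similarity of two interest points when their neighbors match. It is known to converge to a positive definite kernel when the weight of context is small. We ask how much context can achieve with an arbitrary weight.

For interest points with distinct features, we show that every positive definite fixed point multiplies the similarity of two different images by less than $e$, apart from a normalizing constant common to all images. The optimal factor is an explicit function of the canonical correlation between the two images, and the original algorithm approaches it on planar constellations. The bound follows from positive definiteness itself. It needs no stability or minimality assumption, and it persists under every entrywise normalization by positive factors that preserves the positive semi-definite cone. We also bound iterates that have not converged. Finally, for a fixed number of bands, we show that the largest factor attainable by a single match between different images is exponential in the number of sectors.

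**Index Terms**—Context-Dependent Kernels, Convolution Kernels, Positive Definiteness, Fixed Points, Lambert Function.

## 1 INTRODUCTION

An image is often described by a constellation of interest points. A convolution kernel [4] compares two constellations by summing a minor kernel over all pairs of points. If the minor kernel reads only local features, this sum ignores geometry and is inflated by false matches. Sahbi, Audibert and Keriven [1], continuing [2], therefore let the minor kernel reinforce itself through the neighborhoods of the points. Their CDK is a fixed point of a normalized exponential map, and its positive definiteness makes it usable in support vector machines (SVMs). A later variant [3] replaces the exponential map by an affine one.

Two kinds of guarantees are available for the exponential map. The first is specific to CDK: in [1], convergence, uniqueness and positive definiteness are proved when a scaled context weight $\zeta$ satisfies $\zeta e^\zeta<1$. The second applies to any softmax feedback system. Nair [5] gives the optimal Lipschitz constant of the softmax, and Wang [6] derives a sharp spectral criterion for contraction, which covers $\zeta<2$. Both kinds of results are sufficient conditions on the weight. They do not describe the kernel when the weight is large.

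### 1.1 Motivation

Under these conditions context has very little effect. On a database with $N$ interest points, it changes the similarity of two different images by a factor of at most $e^{15/N}$ (Section 3.2). One might hope that a better convergence proof, a finer partition of the neighborhoods, or another normalization or solver would give a positive definite fixed point in which geometry outweighs appearance. We determine how far such improvements can go.

### 1.2 Contribution

We call *gain* the factor by which context multiplies the similarity of two images. Assuming that the features are pairwise distinct, we prove the following for every context weight.

- Between different images, a positive definite solution of the CDK equation coincides with the least solution. Its gain is at most $\Gamma(r)<e$, where $r$ is the canonical correlation of the two images and $\log\Gamma(r)/\Gamma(r)=r/e$ (Proposition 1).
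- Even if the iteration does not converge, the smaller of two consecutive gains obeys this bound asymptotically. At any finite step, a large gain forces a small normalized similarity (Proposition 2).
- For every $r$, convergent runs of the original algorithm approach $\Gamma(r)$ (Proposition 4).
- With $N_a$ sectors and $N_r$ bands, a positive definite fixed point amplifies a single match between different images by at most $\exp(210N_aN_r)$. The factor $\exp(N_a/13)$ can be reached (Propositions 3 and 5).

Several tools are borrowed. The distinction between a stable least solution and unstable larger ones comes from convex nonlinear eigenvalue problems [7]. The function $\log\Gamma$ is a rescaled tree function [8]. The Lyapunov function of Section 2.4 is the standard one for symmetric networks with parallel updates [9]. Our uniqueness argument is elementary, but it was suggested by the Earle–Hamilton theorem [10]. The new step is to show that the two diagonal blocks of a positive definite CDK trap the block between them on the least solution.

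Section 2 proves the bounds and Section 3 gives the constructions. Section 4 examines the hypotheses, and Section 5 concludes.

## 2 LIMITS OF CONTEXT IN KERNEL DESIGN

### 2.1 Kernels and Context

Let $\mathcal X$ be the disjoint union of finitely many finite images $\mathcal S_p$. For a matrix $K$ on $\mathcal X$, we write $K_{pq}$ for its block on $\mathcal S_p\times\mathcal S_q$, $K'$ for its transpose and $|K|$ for the sum of its entries. The convolution kernel between images $p$ and $q$ is thus $|K_{pq}|$.

The product $\circ$, the order $\le$, quotients of arrays, $\exp$ and $\log$ are entrywise. The positive semi-definite (PSD) order is $\succeq$, the Frobenius product is $\langle\cdot,\cdot\rangle$, the operator norm is $\|\cdot\|$, and $u$ is the matrix of ones.

The context-free kernel is $A=\exp(-D/\beta)$, where $\beta>0$ and $D$ contains either the Euclidean distances between features or their squares. We assume that the features are pairwise distinct, so that $A$ is positive definite. Put $Z=|A|\ge\#\mathcal X$.

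A context is a finite family of nonnegative matrices $P_c$ that vanish between different images. The *planar context* of [1] is the following special case. The neighbors of $x\in\mathcal S_p$ are the other points of $\mathcal S_p$ within distance $\epsilon_p$. Each neighbor belongs to exactly one of $C=N_aN_r$ cells. The cells are defined by $N_r$ bands of distance and $N_a$ equal ranges of the angle (signed or not) measured from the orientation of $x$. Then $P_c(x,y)$ is $1$ if $y$ lies in cell $c$ of $x$, and $0$ otherwise.

For a weight $\alpha>0$, let $\gamma=\alpha/\beta$ and
$$
TK=\gamma\sum_c\big(P_cKP_c'+P_c'KP_c\big),\qquad G(K)=A\circ\exp(TK),\qquad \Psi(K)=\frac{G(K)}{|G(K)|}. \tag{1}
$$
The CDK iteration of [1] is $K^{(t)}=\Psi(K^{(t-1)})$ for $t\ge0$, with $K^{(-1)}=0$.

Viewed as a matrix acting on the entries of $K$, the operator $T$ is symmetric and nonnegative. It acts on each block separately, so we may write $TK_{pq}$ for $(TK)_{pq}$. It also preserves PSD matrices. Applying the Schur product theorem to the exponential series gives
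$$
B\succeq0,\quad K\succeq L\succeq0\quad\Longrightarrow\quad B\circ\exp(TK)\succeq B\circ\exp(TL)\succeq B. \tag{2}
$$
Hence all iterates and their limit points are PSD, and every PSD fixed point of $\Psi$ is positive definite. By Brouwer's theorem, such a fixed point exists for every $\alpha$.

### 2.2 Gain

In order to cover other normalizations, we study the equation
$$
K=B\circ\exp(TK), \tag{3}
$$
where $B$ is positive definite with nonnegative entries. A fixed point of $\Psi$ solves (3) with $B=A/|G(K)|$.

**Definition 1 (Gain and correlation):** For $p\ne q$ with $B_{pq}\ne0$, let
$$
g_{pq}=\frac{|K_{pq}|}{|B_{pq}|},\qquad r_{pq}=\big\|B_{pp}^{-1/2}B_{pq}B_{qq}^{-1/2}\big\|.
$$

The number $r=r_{pq}$ is the largest canonical correlation between the two images. When $B$ is a multiple of $A$, it depends only on their features and on $\beta$. By the Schur complement criterion, $0<r<1$ and
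$$
\widehat B=\begin{pmatrix}B_{pp}&B_{pq}/r\\ B_{qp}/r&B_{qq}\end{pmatrix}\succeq0. \tag{4}
$$

For $r\in[0,1]$, let $w(r)$ be the root in $[0,1]$ of $we^{-w}=r/e$, and put
$$
\Gamma(r)=e^{w(r)}.
$$
This function increases continuously from $1$ to $e$. For instance, $\Gamma(0.5)\approx1.26$ and $\Gamma(0.9)\approx1.84$.

### 2.3 Positive Definite Solutions

**Proposition 1:** Consider any context and any weight. Let $B$ be positive definite with nonnegative entries, and let $K$ be a PSD solution of (3). Then (3) has an entrywise least solution $L$, and $K-L$ is PSD and block diagonal. For all $p\neq q$ with $B_{pq}\ne0$,
$$
1\le g_{pq}\le\Gamma(r_{pq})<e. \tag{5}
$$
Moreover, the alignment distributions $\pi=K_{pq}/|K_{pq}|$ and $\pi_0=B_{pq}/|B_{pq}|$ satisfy
$$
\pi\ge\pi_0/g_{pq},\qquad \mathrm{KL}(\pi\,\|\,\pi_0)+\log g_{pq}<1. \tag{6}
$$

Three consequences hold for a PSD fixed point of $\Psi$. First, if the context-free kernel ranks one image above another by a factor $e$ for some third image, no weight reverses that ranking. Second, any set of false matches between two images keeps at least $1/e$ of its context-free share of the alignment. Third, the Gram matrix $(|K_{pq}|)$ given to the SVM is that of the least solution plus a nonnegative diagonal matrix.

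*Proof:* We first bound the gain of a least solution that survives a rescaling of its equation. We then show that positive definiteness provides such a rescaling and excludes larger solutions.

**Lemma 1:** Let $T$ be a symmetric nonnegative matrix, $b$ a positive vector, and $f_z(x)=z\,b\circ\exp(Tx)$. Suppose that, for some $z_0>1$, the iterates of $f_{z_0}$ from $0$ are bounded. Then the iterates of $f_1$ from $0$ increase to the least solution $k$ of $k=f_1(k)$. With $g=|k|/|b|$ and
$$
\rho(k)=\big\|\mathrm{diag}(k)^{1/2}\,T\,\mathrm{diag}(k)^{1/2}\big\|,
$$
we have
$$
\log g+\mathrm{KL}\Big(\frac{k}{|k|}\,\Big\|\,\frac{b}{|b|}\Big)\le\rho(k)<1,\qquad g\le\Gamma(1/z_0).
$$

*Proof of Lemma 1:* For $0<z\le z_0$, the iterates of $f_z$ from $0$ increase and are dominated by those of $f_{z_0}$. Let $k(z)$ be their limit. Any $x\ge0$ with $f_z(x)\le x$ dominates all of them, so $k(z)$ is the least solution.

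Each iterate is an entire function of $z$ with nonnegative Taylor coefficients. The iterates are therefore uniformly bounded on the complex disk of radius $z_0$. By Vitali's theorem, $k(z)$ is analytic on $(0,z_0)$.

Fix $z<z_0$, and write $k=k(z)$, $\Delta=\mathrm{diag}(k)$ and $M=\Delta^{1/2}T\Delta^{1/2}$. The vector $v=\log(k(z_0)/k)\ge0$ satisfies
$$
v=\log(z_0/z)\mathbf 1+T\Delta(e^v-\mathbf 1)\ \ge\ \log(z_0/z)\mathbf 1+T\Delta v.
$$
Thus $v>0$ and $T\Delta v<v$ in every coordinate. The nonnegative matrix $T\Delta$ then has spectral radius below $1$. It is similar to the symmetric matrix $M$, so $\rho(k)<1$.

Let $\xi=\sqrt{k/|k|}$, which is a unit vector, and let $\ell(z)=\log\big(|k|/(z|b|)\big)\ge0$. Since $Tk=\log(k/(zb))$,
$$
\xi'M\xi=\frac{\langle k,Tk\rangle}{|k|}=\ell+\mathrm{KL}\Big(\frac{k}{|k|}\,\Big\|\,\frac{b}{|b|}\Big). \tag{7}
$$
Hence $\ell\le\xi'M\xi\le\rho(k)<1$. Taking $z=1$ gives the first claim.

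Let a dot denote $z\,d/dz$. Differentiating the equation gives $\dot k=k+\Delta T\dot k$, that is, $\dot k=\Delta^{1/2}(I-M)^{-1}\sqrt k$. By the Cauchy–Schwarz inequality,
$$
1+\dot\ell=\xi'(I-M)^{-1}\xi\ \ge\ \frac1{1-\xi'M\xi}\ \ge\ \frac1{1-\ell}.
$$
So $(1-\ell)\dot\ell\ge\ell$, which says that $\ell e^{-\ell}/z$ is nondecreasing in $z$. Since $\ell e^{-\ell}\le1/e$, letting $z\uparrow z_0$ yields $\ell(1)e^{-\ell(1)}\le1/(ez_0)$. As $\ell(1)<1$, we obtain $\ell(1)\le w(1/z_0)$. ∎

We return to the proposition and iterate $X\mapsto B\circ\exp(TX)$ from $0$. The iterates increase entrywise and stay below $K$, so they converge to the least solution $L$. By (2), $B\preceq L\preceq K$. In particular, $K$ is positive definite.

Fix $p\ne q$. If $B_{pq}=0$, then $K_{pq}=L_{pq}=0$. Otherwise let $r=r_{pq}$, let $f_z(X)=zB_{pq}\circ\exp(TX)$, and define
$$
\mathcal B=\big\{X:\ K^X\succeq0\big\},\qquad K^X=\begin{pmatrix}K_{pp}&X\\X'&K_{qq}\end{pmatrix}.
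$$
The set $\mathcal B$ is bounded, contains $0$, and has $K_{pq}$ in its interior.

For $X\in\mathcal B$, the matrix $\widehat B\circ\exp(TK^X)$ is PSD by (2) and (4). Its diagonal blocks are again $K_{pp}$ and $K_{qq}$, because $K$ solves (3). Its upper right block is $f_{1/r}(X)$. The same argument applies with $B$ in place of $\widehat B$. Therefore
$$
f_{1/r}(\mathcal B)\subseteq\mathcal B,\qquad f_1(\mathcal B)\subseteq\mathcal B. \tag{8}
$$
By the first inclusion, Lemma 1 applies with $z_0=1/r$ on the support of $B_{pq}$, outside which all iterates vanish. Together with $L_{pq}\ge B_{pq}$, this proves (5) and (6) with $L_{pq}$ in place of $K_{pq}$.

It remains to show that $V=K_{pq}-L_{pq}\ge0$ is zero. Suppose it is not. Both blocks are fixed by $f_1$, so
$$
V=K_{pq}\circ\big(u-\exp(-TV)\big).
$$
Since $1-e^{-s}<s$ for $s>0$, the matrix $K_{pq}\circ TV$ strictly exceeds $V$ wherever $V>0$. Hence $K_{pq}\circ TV\ge(1+\eta)V$ for some $\eta>0$. For every $s\ge0$, it follows that
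$$
f_1(K_{pq}+sV)=K_{pq}\circ\exp(sTV)\ \ge\ K_{pq}+(1+\eta)sV.
$$
Choose $s>0$ so small that $K_{pq}+sV\in\mathcal B$. By monotonicity, the $j$-th iterate of $f_1$ from this point is at least $K_{pq}+(1+\eta)^jsV$. These iterates are unbounded, which contradicts (8). ∎

### 2.4 Iterates

The gain at step $t$ is $g^{(t)}_{pq}=|G(K^{(t-1)})_{pq}|/|A_{pq}|$. The next result does not assume convergence.

**Proposition 2:** Consider any context and any weight. Let $p\ne q$, and let $r=r_{pq}$ be computed from $A$. Then
$$
\limsup_{t\to\infty}\ \min\big(g^{(t)}_{pq},\,g^{(t+1)}_{pq}\big)\le\Gamma(r), \tag{9}
$$
and, for every $t\ge0$,
$$
\frac{|K^{(t)}_{pq}|}{\sqrt{|K^{(t)}_{pp}|\,|K^{(t)}_{qq}|}}\ \le\ r\,\big(g^{(t)}_{pq}\big)^{1-1/r}. \tag{10}
$$

The exponent in (10) is negative. Early stopping can produce large gains (Section 3.2), but for fixed features the two images become orthogonal as their gain grows.

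*Proof:* For nonnegative matrices $K,L$ of unit sum, let
$$
E(K,L)=\langle K,\log(K/A)\rangle+\langle L,\log(L/A)\rangle-\langle K,TL\rangle .
$$
This function is bounded and symmetric. It equals $\mathrm{KL}(K\|\Psi(L))$ plus a function of $L$ alone. Consequently,
$$
E(K^{(t)},K^{(t+1)})-E(K^{(t+1)},K^{(t+2)})=\mathrm{KL}(K^{(t)}\,\|\,K^{(t+2)}).
$$
The right-hand sides are summable, so $K^{(t+2)}-K^{(t)}\to0$ by Pinsker's inequality.

Take a subsequence that realizes the upper limit in (9) and along which $K^{(t-1)}$ converges to some $K$. With $L=\Psi(K)$, we have $\Psi(L)=K$. Both matrices are PSD, and for some $\lambda,\mu>0$,
$$
K=\mu A\circ\exp(TL),\qquad L=\lambda A\circ\exp(TK).
$$
Replace each image by the union of two copies of itself, and each $P_c$ by $\begin{pmatrix}0&P_c\\P_c&0\end{pmatrix}$. The new operator sends $K\oplus L$ to $TL\oplus TK$. Thus $K\oplus L$ solves (3) with $B=\mu A\oplus\lambda A$, for which the canonical correlation is still $r$. Proposition 1 gives
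$$
\frac{|K_{pq}|+|L_{pq}|}{(\mu+\lambda)|A_{pq}|}\le\Gamma(r).
$$
The left-hand side is a weighted mean of the two limiting gains, and (9) follows.

For (10), restrict $K^{(t-1)}$ to the two images and divide its off-diagonal blocks by $r$. Call the result $\widehat K$, and define $\widehat A$ likewise. The matrix $\widehat K$ is zero if $t=0$, and is otherwise a positive multiple of $\widehat A\circ\exp(TK^{(t-2)})$. In both cases it is PSD, so $\widehat A\circ\exp(T\widehat K)$ is PSD too.

Put $H=TK^{(t-1)}_{pq}$ and $G=G(K^{(t-1)})$. The Cauchy–Schwarz and Jensen inequalities give
$$
\sqrt{|G_{pp}|\,|G_{qq}|}\ \ge\ \frac1r\,\big|A_{pq}\circ\exp(H/r)\big|\ \ge\ \frac{|A_{pq}|}{r}\,\big(g^{(t)}_{pq}\big)^{1/r}.
$$
Since $|G_{pq}|=g^{(t)}_{pq}|A_{pq}|$, this is (10). ∎

### 2.5 Individual Matches

The gain is an average of the factors $\exp\big((TK)_{xx'}\big)$ received by individual matches. For planar contexts, each of these factors is bounded independently of the number of points.

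**Proposition 3:** For a planar context with $C$ cells and any weight, every PSD fixed point $K$ of $\Psi$ satisfies $(TK)_{xx'}\le210\,C$ whenever $x$ and $x'$ lie in different images.

*Proof:* Let $B=\lambda A$ with $\lambda=1/|G(K)|$, and let $L$ be the least solution of (3). By Proposition 1, it suffices to bound the entries of $H=TL$.

For $0<z<1$, Lemma 1 applies to $b=zB$ with $z_0=1/z$. As $z\uparrow1$, the resulting least solutions increase to a solution of (3) below $L$, hence to $L$. Thus $\rho(L)\le1$, and for every matrix $X$,
$$
\langle X,TX\rangle\le\sum_{y,y'}X_{yy'}^2/L_{yy'}. \tag{11}
$$

Since $H$ is PSD, its largest entry is a diagonal entry $H_{xx}$. Then $L_{xx}=\lambda e^{H_{xx}}$ is the largest diagonal entry of $L$. For a neighbor $y$ of $x$, the coefficient of $T$ between $(x,x)$ and $(y,y)$ is $2\gamma$. The bound $\rho(L)\le1$ gives $2\gamma\sqrt{L_{xx}L_{yy}}\le1$, and therefore $2\gamma L_{yy}\le1$.

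Divide the neighbors of $x$ into six sets, using wedges of $60^\circ$. Within one such set $Q$, any two points are neighbors, so $\sum_cP_c=u-I$ on $Q\times Q$. Let $X$ be the restriction of $2\gamma L$ to $Q\times Q$, and let $\kappa=|X|$. As $X$ is PSD with diagonal at most $1$, each of its row sums is at most $\sqrt\kappa$. Hence $\|X\mathbf 1\|_2^2\le\kappa^{3/2}$. Dividing (11) by $2\gamma$ and using Cauchy–Schwarz, we get
$$
\kappa\ \ge\ \sum_c\|X^{1/2}P_cX^{1/2}\|_F^2\ \ge\ \frac1C\|X^{1/2}(u-I)X^{1/2}\|_F^2
=\frac{\kappa^2-2\|X\mathbf 1\|_2^2+\|X\|_F^2}{C}\ \ge\ \frac{\kappa^2-2\kappa^{3/2}}{C}.
$$
It follows that $\sqrt\kappa\le1+\sqrt{C+1}\le(1+\sqrt2)\sqrt C$.

Let $\kappa_1,\dots,\kappa_6$ be the values for the six sets. Summing over the neighbors $y,y'$ of $x$, and using that $L$ is PSD, we obtain
$$
H_{xx}\le2\gamma\sum_{y,y'}L_{yy'}\le\Big(\sum_{j=1}^6\sqrt{\kappa_j}\Big)^2\le36(1+\sqrt2)^2C\le210\,C.\qquad∎
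$$

## 3 CONSTRUCTIONS

### 3.1 Databases and Settings

The examples use the planar context and the unmodified iteration (1). Their weights lie far outside the ranges of [1], [6], so we need a further convergence criterion. Like [6], it uses the covariance form of the softmax derivative.

**Lemma 2:** Suppose that $G(U)\le\theta ZU$ for some matrix $U\ge0$ and some $0<\theta<1$. Then $K^{(t)}$ converges geometrically to a positive definite fixed point $K\le U$.

*Proof:* Apply Lemma 1 with $b=A/Z$ and $z_0=1/\theta$. It gives $L\le U$ with $G(L)=ZL$ and $\rho(L)<1$. On the box $0\le K\le L$ we have $|G(K)|\ge Z$, so $\Psi$ maps the box into itself.

Regard matrices as vectors and let $\Delta=\mathrm{diag}(L)$. The derivative of $\Psi$ on the box is $ST$, where $S=\mathrm{diag}(\Psi)-\Psi\Psi'$ satisfies $0\preceq S\preceq\Delta$. Hence
$$
\|\Delta^{-1/2}ST\Delta^{1/2}\|\le\|\Delta^{-1/2}S\Delta^{-1/2}\|\,\rho(L)\le\rho(L).
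$$
So $\Psi$ is a contraction of the box for the norm $\|\Delta^{-1/2}\,\cdot\,\|_2$. The box contains $K^{(-1)}=0$, and the limit is positive definite by (2). ∎

We use two kinds of images. A *filler* is a single point with a feature of its own. It has no context, and adding $F$ fillers makes $Z\ge F$.

A *pair of type $c$* consists of an oriented point and its copy under a half-turn, placed so that each lies in cell $c$ of the other. Pair $p$ has the features $(v_p,0)$ and $(v_p,R)$, where $R>0$ and the vectors $v_p$ are distinct.

Between pairs of different types, $T$ vanishes. Between pairs of the same type, including $p=q$, we have $TK_{pq}=2\gamma\,\Sigma K_{pq}\Sigma$, where $\Sigma$ exchanges the two points. Each block $A_{pq}$ between pairs commutes with $\Sigma$, and the iterates inherit this property. On blocks between pairs of the same type, the iterates therefore satisfy
$$
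TK_{pq}=2\gamma K_{pq}. \tag{12}
$$

### 3.2 Sharpness and Comparison

**Proposition 4:** Fix $\beta$, $N_a$, $N_r$, distinct vectors $v_1,\dots,v_m$, and a partition of $\{1,\dots,m\}$ into at most $C$ classes. Let $a_{pq}$ be the context-free kernel value between $v_p$ and $v_q$. There is a sequence of planar databases and weights on which the iteration converges and whose first $m$ images satisfy, for all $p\neq q$,
$$
r_{pq}\to a_{pq},\qquad g_{pq}\to\Gamma(a_{pq})\ \text{ within a class},\qquad g_{pq}=1\ \text{ between classes}.
$$

Since $a_{12}$ can be any number in $(0,1)$, the function $\Gamma$ in (5) and (9) is optimal, and so is the constant $e$.

*Proof:* Take $m$ pairs, with one type for each class, and add $F$ fillers. Set $2\gamma=\theta Z/e$ with $0<\theta<1$, and let $U=u/(2\gamma)$. Then $TU\le u$, so $G(U)\le eu=\theta ZU$. By Lemma 2, the iteration converges to some $K$ with $H=TK\le u$.

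At most $4m^2$ entries of $H$ are nonzero, so $Z\le|G(K)|\le Z+4(e-1)m^2$. Hence $\mu=2\gamma/|G(K)|$ tends to $\theta/e$ as $F\to\infty$. Within a class, (12) gives $H_{pq}=\mu A_{pq}\circ\exp(H_{pq})$. Since $H\le u$, this means that $H_{pq}=w(e\mu A_{pq})$ entrywise.

Finally let $R\to\infty$ and $\theta\to1$. Then $A_{pp}\to I$ and $A_{pq}\to a_{pq}I$, which gives both limits. Between classes, $H_{pq}=0$ and the gain is $1$. ∎

One cell is thus enough to approach the largest gain. The partitioned context introduced in [1] does, however, increase what a single match can receive.

**Proposition 5:** For all $\beta$, $N_a$ and $N_r$, there are a planar database and a weight for which the iteration converges and its limit satisfies $(TK)_{xx'}\ge N_a/13$ for two points in different images.

For fixed $N_r$, Propositions 3 and 5 show that the largest factor attainable by such a match is $\exp(\Theta(N_a))$.

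*Proof:* Take two images with the same geometry, and $F$ fillers. Each of the two images consists of a *hub* and the vertices of a small regular $n$-gon lying inside one cell of the hub. Each vertex is oriented along the counterclockwise tangent to the circumscribed circle. Choose the features distinct, but so close that $A\ge0.99$ on these two images.

The chords from a vertex make angles $j\pi/n$ with its orientation, for $1\le j<n$. So each cell of a vertex contains at most $2n/N_a+1$ vertices. On the vertices, each $P_c$ is circulant, so its column sums obey the same bound.

Set $\gamma=N_aZ/(12n^2)$. Define $U=2e^{N_a/2}/Z$ on the entries that involve a hub and no filler, and $U=3/Z$ elsewhere. The coefficients of $T$ are at most $2\gamma$. The $2n+1$ hub entries of a block therefore contribute $O(1/n)$ to any entry of $TU$, uniformly in $F$. Consequently,
$$
TU\le2\gamma\,n\Big(\frac{2n}{N_a}+1\Big)\frac3Z+O(1/n)=1+O(1/n)\quad\text{between two vertices},
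$$
$$
TU\le2\gamma\,n^2\,\frac3Z+O(1/n)=\frac{N_a}2+O(1/n)\quad\text{on entries involving a hub}.
$$
On entries involving a filler, $TU=0$. Since $e/3<0.95$, Lemma 2 applies with $\theta=0.95$ once $n$ is large.

Fix such an $n$ and let $F\to\infty$. As $K\le U$, the difference $|G(K)|-Z$ stays bounded. For the two hubs $x,x'$,
$$
(TK)_{xx'}\ge\frac{0.99\,\gamma n^2}{|G(K)|}\ \longrightarrow\ \frac{0.99\,N_a}{12}>\frac{N_a}{13}.\qquad∎
$$

Inequality (10) is also sharp. Take just two pairs of the same type, with $a=a_{12}$, and let $R\to\infty$ while keeping $y=2\gamma/Z$ fixed. By (12), $g^{(1)}_{12}\to e^{ay}$, and both sides of (10) at $t=1$ tend to $ae^{(a-1)y}$. Since $y$ is arbitrary, the gain after one step is unbounded.

We now compare with the earlier guarantees. The contraction criterion of [6] is $\|\Pi T\Pi\|<2$, where $\Pi$ projects onto matrices of zero sum. It is implied by the condition of [1], since the parameter $\zeta$ there bounds the row sums of $T$.

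Assume this criterion, fix $p\ne q$, and let $X$ be a Perron eigenvector of $T$ on the block $(p,q)$, extended by zero. Then $X-X'$ is an eigenvector of zero sum with the same eigenvalue. So $T$ has norm below $2$ on this block. At the fixed point, the entries of $TK_{pq}$ are then at most $2$, and those of $K_{pq}$ are at most $e^2/Z$. The identity (7) gives
$$
\log g_{pq}\le\frac{2\|K_{pq}\|_F^2}{|K_{pq}|}\le\frac{2e^2}{Z}<\frac{15}{\#\mathcal X}.
$$
The gain of a provably convergent CDK can therefore be raised from $1+O(1/\#\mathcal X)$ to values arbitrarily close to $e$, and no further.

## 4 DISCUSSION

**Hypotheses.** Neither distinct features nor positive semi-definiteness can be dropped. Take two pairs of the same type. If all four features are made equal, then $K=u/16$ is a PSD fixed point whose gain $e^{\gamma/8}$ is unbounded.

Now keep the distinct features of Section 3.1. For small $\mu>0$, let each entry of $H$ be the larger root of $H=\mu A\circ\exp(H)$, and set $2\gamma=|H|$. Then $K=H/|H|$ satisfies (12) and is a symmetric fixed point of $\Psi$. Its gain tends to infinity as $\mu\to0$, so for small $\mu$ it is not PSD.

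**Normalization.** An entrywise rescaling $G\mapsto\Lambda\circ G$ preserves the PSD cone exactly when $\Lambda$ is PSD. If $\Lambda$ also has positive entries, then $B=\Lambda\circ A$ is positive definite. Proposition 1 thus covers every PSD solution of $K=\Lambda\circ G(K)$, even when $\Lambda$ depends on $K$, with the gain measured against $\Lambda\circ A$. Cosine normalization, per-image scaling and symmetric Sinkhorn scaling are all of this form. Normalizing each pair of images separately is in general not covered, and neither is the affine recursion of [3].

**Energy.** Up to the factor $\beta$, the energy of [1] is $\langle K,\log(K/A)\rangle-\frac12\langle K,TK\rangle$. Its local minimizers on the simplex have positive entries and are fixed points of $\Psi$. They obey a weaker bound whether or not they are PSD. For two blocks $K_1,K_2$, put $h_i=\langle K_i,TK_i\rangle/|K_i|$. The second variation in the direction $K_1/|K_1|-K_2/|K_2|$ is
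$$
\frac{1-h_1}{|K_1|}+\frac{1-h_2}{|K_2|},
$$
and it must be nonnegative. As in (7), $h_i$ is at least the logarithm of the gain of block $i$. Hence at most one block has gain above $e$.

**Performance.** The results concern kernel values and alignment mass. They do not bound the error rate of an SVM or of matching by largest entry, since both can exploit small differences. They also do not contradict the experiments of [1], which stop after at most three iterations. The constant in Proposition 3 is too large to be informative for 64 cells at practical image sizes.

## 5 CONCLUSION

For distinct features, a positive definite fixed point of CDK must follow the least solution between different images. This limits the gain from context to $\Gamma(r)<e$, and the original algorithm approaches that limit. Finer sectors can strengthen individual matches exponentially, but they do not raise the limit on the sum. Two questions remain open here: whether the minimum over consecutive steps in (9) is necessary, and how the optimal bound in Proposition 3 depends on the number of bands.
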